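\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Sh}{\widehat\Sigma}
\newcommand{\lh}{\widehat\lambda_{\min}}
\newcommand{\cqfd}{\hfill$\blacksquare$}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}

\title{A short proof of the chi-squared limit\\ for two contaminated samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pommeret (2011) proposed a data driven test for comparing two distributions observed
through additive noises with known moments. His main theorem gives a $\chi^2_1$ null
limit when the number of candidate components grows with the sample size. We prove this
theorem under its original assumptions by applying Markov's inequality once, to a single
random matrix. The proof needs no sum over the candidate orders and no bound on an
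inverse covariance matrix. It also avoids an invalid step in the original argument and
yields a weaker growth condition.
\end{abstract}

\textbf{keyword} contaminated data; Schwarz's rule; smooth test; two sample test

\section{Introduction}

Two distributions must often be compared from measurements that carry errors. Suppose
that we observe $n$ independent copies $(X_s,U_s)$ of a pair
\begin{equation}\label{model}
X=Y+Z \quad\text{and}\quad U=V+W,
\end{equation}
where the noise $Z$ is independent of $Y$ and the noise $W$ is independent of $V$. All
moments are finite, those of the noises are known, and $X$ and $U$ may be dependent. The
hypothesis of interest is
\[
H_0:\ \mathcal L_Y=\mathcal L_V .
\]
Pommeret (2011) tests it with a smooth statistic $T_n(k)$, in the sense of Neyman (1937),
which compares the first $k$ moments of $Y$ and $V$. Following Ledwina (1994), an order
$S_n\le d(n)$ is chosen by a version of the rule of Schwarz (1978). Related two sample
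procedures are due to Janic-Wr\'oblewska and Ledwina (2000) and to Ghattas et al.\ (2011).
The main result of Pommeret (2011), his Theorem 2, states that $T_n(S_n)$ is
asymptotically $\chi^2_1$ under $H_0$ when $d(n)\to\infty$, given an eigenvalue condition
and a moment condition.

As usual for such tests, the point is to show that $S_n=1$ with probability tending to
one. The customary method bounds a tail probability of $T_n(k)$ for each $k$ and adds
up the bounds; see Langovoy (2007) and Pommeret (2009) for statistics normalized by a
known matrix. Here the normalizing matrix is estimated and its size grows. Some later
procedures avoid this difficulty by selecting the order from unnormalized sums of squares
(Ngounou Bakam and Pommeret, 2021; Huang and Song, 2026). Pommeret (2011) applies the
inequalities of Markov and Cauchy--Schwarz at each order and then replaces $\E(1/\lh)$ by
$1/\E(\lh)$, where $\lh$ is the smallest eigenvalue of the estimated matrix. This
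replacement is not valid. Jensen's inequality goes in the opposite direction, and
$\E(1/\lh)$ can be infinite under the assumptions of the theorem.

We show that the theorem is true as stated, and for a simpler reason. The rule selects
$S_n=1$ whenever one explicit matrix is positive definite. The entries of this matrix are
polynomials in the observations, so a variance computation is enough to control it.

The tools are classical. The positivity criterion is a case of the Schur complement
criterion (see Horn and Johnson, 2013). The mean square bound for a sample covariance
matrix is familiar from series estimation (Newey, 1997), and quadratic forms with an
estimated covariance of growing size also occur in empirical likelihood (Hjort et al.,
2009). The second moment of the normalized sum is computed as in Pommeret (2011). Our
contribution is to combine these facts so that all orders are treated at once. Our
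comments on the original proof concern the arXiv version. We have not seen the full text
of Pommeret (2013), a later journal treatment of the test, nor that of Ghattas et al.\ (2011).

Section 2 recalls the statistic and Section 3 contains the proof. Section 4, which the
proof does not use, gives two examples concerning the original argument. Section 5
compares the two arguments.

\section{Statistical method}

We keep the notation of Pommeret (2011). Define polynomials by $P_0=1$ and
\[
P_i(x)=x^i-\sum_{j=0}^{i-1}\binom ij\,\E(Z^{i-j})\,P_j(x),
\]
and define $Q_i$ in the same way from the moments of $W$. The binomial formula and
induction give $\E P_i(X)=\E Y^i$ and $\E Q_i(U)=\E V^i$. Hence the variables
\[
Z_i=P_i(X)-Q_i(U),\qquad i\ge1,
\]
are centered under $H_0$. Probabilities and expectations under $H_0$ are written $\P_0$
and $\E_0$. Let $V_s(k)$ be the column vector $(Z_1,\dots,Z_k)'$ evaluated at
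$(X_s,U_s)$, and set
\[
J_n(k)=\frac1{\sqrt n}\sum_{s=1}^nV_s(k),\qquad
\Sh_n(k)=\frac1n\sum_{s=1}^nV_s(k)V_s(k)',\qquad
\Sigma(k)=\E_0\Sh_n(k).
\]
The statistic of order $k$ is
\[
T_n(k)=J_n(k)'\,\Sh_n(k)^{-1}J_n(k).
\]
For a vector or a matrix, $\|\cdot\|^2$ denotes the sum of the squared entries. Thus
$\|xx'\|=\|x\|^2$, and $|u'Bu|\le\|B\|$ for every unit vector $u$.

\section{Data driven approach}

For $n\ge2$ and a deterministic integer $d(n)\ge1$, the selected order is
\begin{equation}\label{rule}
S_n=\min\Big\{\operatorname*{argmax}_{1\le k\le d(n)}\big(T_n(k)-k\log n\big)\Big\}.
\end{equation}
We do not assume that the matrices $\Sh_n(k)$ are invertible. When one of them is singular,
the corresponding $T_n(k)$ and $S_n$ may be defined arbitrarily. The bounds below cover
this event.

\subsection{A fixed number of candidate orders}

\begin{thm}[Pommeret, 2011, Theorem 1]\label{fixed}
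Let $d(n)=K$ be constant, with $\Sigma(K)$ positive definite. Under $H_0$, the limit law of
$T_n(S_n)$ is $\chi^2_1$.
\end{thm}

If $\Sigma(K)$ is singular then so is $\Sh_n(K)$, almost surely, so the condition is
needed for $T_n(K)$ to be defined. The proof of Theorem \ref{main} covers this theorem as
well (see Remark \ref{rfixed}).

\subsection{A growing number of candidate orders}

Let $\lh(k)$ be the smallest eigenvalue of $\Sh_n(k)$, and put
\[
\lambda_n=\E_0\big(\lh(d(n))\big).
\]
The assumptions of Pommeret (2011) are the following.
\begin{description}
\item[(A1)] $d(n)^2/\lambda_n=o(\log n)$.
\item[(A2)] For some constant $M$ and all $k\ge1$,
$\ \frac1k\sum_{i=1}^k\E_0(Z_i^4)<M$.
\end{description}

\begin{rmk}
Condition (A1) was originally written with $o_{\P_0}$, which means the same thing for a
deterministic sequence. It presupposes that $\lambda_n>0$ for large $n$.
\end{rmk}

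The first assertion below is Theorem 2 of Pommeret (2011).

\begin{thm}\label{main}
Under $H_0$, (A1) and (A2), the limit law of $T_n(S_n)$ is $\chi^2_1$. Moreover, under
$H_0$ and (A2), for every $n\ge2$ such that $\lambda_n>0$,
\begin{equation}\label{bound}
\P_0(S_n\ne1)\le\frac{2\sqrt M\,d(n)}{\lambda_n\log n}.
\end{equation}
\end{thm}

\noindent\textbf{Proof}\quad
Write $d=d(n)$, let $V_1$, $J$, $\Sh$, $\Sigma$ denote the quantities of order $d$, and put
\[
A=\Sh-\frac{JJ'}{\log n}.
\]

\emph{Step 1: if $A$ is positive definite, then $S_n=1$.}
In this case $\Sh$ is positive definite, and so are its leading blocks $\Sh_n(k)$. For
$k\le d$, complete $\Sh_n(k)^{-1}J_n(k)$ with zeros to a vector $u\in\R^d$. Then
$u'\Sh u=u'J=T_n(k)$, so
\[
0\le u'Au=T_n(k)-T_n(k)^2/\log n .
\]
Hence every $T_n(k)$ lies in $[0,\log n]$, and $k=1$ attains the maximum in (\ref{rule}).

\smallskip
\emph{Step 2: if $\|A-\Sigma\|<\lambda_n$, then $A$ is positive definite.}
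Every fixed unit vector $u$ satisfies
\begin{equation}\label{lower}
u'\Sigma u=\E_0(u'\Sh u)\ge\lambda_n ,
\end{equation}
and therefore $u'Au\ge\lambda_n-\|A-\Sigma\|$.

\smallskip
\emph{Step 3: the mean of $\|A-\Sigma\|$.}
The vectors $V_s(d)$ are i.i.d.\ and centered. Adding variances entry by entry gives
\[
\E_0\|J\|^2=\E_0\|V_1\|^2,\qquad
\E_0\|\Sh-\Sigma\|^2=\frac1n\sum_{i,j\le d}\operatorname{Var}_0(Z_iZ_j)
\le\frac{\E_0\|V_1\|^4}{n}.
\]
By the triangle inequality,
\begin{equation}\label{mean}
\E_0\|A-\Sigma\|\le\frac{\E_0\|V_1\|^2}{\log n}+\Big(\frac{\E_0\|V_1\|^4}{n}\Big)^{1/2}.
\end{equation}
By Cauchy--Schwarz and (A2),
\[
(\E_0\|V_1\|^2)^2\le\E_0\|V_1\|^4\le d\sum_{i\le d}\E_0(Z_i^4)\le Md^2 .
\]
Since $\log n\le\sqrt n$, the right side of (\ref{mean}) is at most $2\sqrt M\,d/\log n$.

\smallskip
The three steps and Markov's inequality give
\[
\P_0(S_n\ne1)\le\P_0\big(\|A-\Sigma\|\ge\lambda_n\big)\le\frac{2\sqrt M\,d}{\lambda_n\log n},
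\]
which is (\ref{bound}). Under (A1) this tends to zero, so $T_n(S_n)=T_n(1)$ with
probability tending to one. Finally $\E_0(Z_1^2)>0$ by (\ref{lower}), so
$T_n(1)=J_n(1)^2/\Sh_n(1)$ converges in law to $\chi^2_1$ by the central limit theorem and
the law of large numbers. \cqfd

\begin{rmk}\label{rfixed}
The number $\lambda_n$ enters only through (\ref{lower}), and (A2) is used only at $k=d$.
To obtain Theorem \ref{fixed}, replace $\lambda_n$ by the smallest eigenvalue of
$\Sigma(K)$ and take any $M>K^{-1}\sum_{i\le K}\E_0(Z_i^4)$. Note also that, by
(\ref{bound}), $d(n)^2$ can be replaced by $d(n)$ in (A1).
\end{rmk}

Standardizing the vectors in the same proof gives a bound that does not require (A2).

\begin{prop}\label{white}
Let $n\ge2$ and suppose that the smallest eigenvalue $\mu_n$ of $\Sigma(d(n))$ is
positive. Then, under $H_0$,
\[
\P_0(S_n\ne1)\le\frac{d(n)}{\log n}
+\frac1{\mu_n}\Big(\frac{\E_0\|V_1(d(n))\|^4}{n}\Big)^{1/2}.
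\]
If the right side tends to zero, the limit law of $T_n(S_n)$ is $\chi^2_1$.
\end{prop}

\noindent\textbf{Proof}\quad
Let $B=\Sigma^{-1/2}$. If $\|BAB-I\|<1$, then $A$ is positive definite and $S_n=1$ by
Step 1. Inequality (\ref{mean}), applied to the i.i.d.\ centered vectors $BV_s(d)$, bounds
$\E_0\|BAB-I\|$. Since $\E_0\|BV_1\|^2=d$ and $\|BV_1\|^2\le\|V_1\|^2/\mu_n$, Markov's
inequality gives the bound. The limit law follows as before. \cqfd

\begin{rmk}
Condition (A2) is restrictive. Without noise, $Z_i=X^i-U^i$, and $\E_0(Z_i^4)$ grows at
least geometrically if $|X|>\max(1,|U|)$ with positive probability. In contrast, whenever
all the matrices $\Sigma(k)$ are nonsingular, the bound of Proposition \ref{white} tends
to zero provided $d(n)\to\infty$ slowly enough.
\end{rmk}

\section{Illustration}

The following examples show why the original argument has to be changed.

\paragraph{First example: the inverse moment can be infinite}
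Take $Z=W=0$, and let $X$ and $U$ be independent with distribution function
$F(t)=1/(1-\log t)$ on $(0,1]$. Then $|Z_i|<1$, so (A2) holds. Each $\Sigma(k)$ is positive
definite, because a nonconstant polynomial in $X$ has positive variance. By the variance
computation of Step 3, $\E_0\lh(k)$ is at least the smallest eigenvalue of $\Sigma(k)$
minus $k/\sqrt n$. Thus (A1) holds if $d(n)\to\infty$ slowly enough. On the other hand,
$\lh(k)\le\Sh_n(1)\le t^2$ when all $2n$ observations are at most $t$. Hence, for all $n$
and $k$,
\[
\E_0\big(1/\lh(k)\big)\ge\sup_{0<t<1}\,t^{-2}(1-\log t)^{-2n}=\infty .
\]

\paragraph{Second example: second moments are not enough}
The original argument uses (A2) only to bound $\E_0\|V_1(k)\|^2$ by a multiple of $k$, and
it does not use the polynomial form of the $Z_i$. For general centered variables, such a
bound and (A1) do not imply the conclusion.

Let $n_i=2^{i^3}$, and let the $Z_i$ be independent Bernoulli variables with parameters
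$1/n_i$, standardized to mean zero and variance one. Then $\Sigma(k)=I$ and
$\E_0(Z_i^4)\le n_i$. Take $d=d(n)=\max\{i:n_i\le n\}$, so that $d^2=o(\log n)$. Write
$\widehat\sigma_{ii}$ for the diagonal entries of $\Sh$ and $R$ for its off-diagonal part.
We have
\[
\lh(d)\ge1-\sum_{i\le d}(1-\widehat\sigma_{ii})_+-\|R\|,
\]
where $\E_0(1-\widehat\sigma_{ii})_+=\frac12\E_0|1-\widehat\sigma_{ii}|\le\frac12\sqrt{n_i/n}$
and $\E_0\|R\|\le d/\sqrt n$. As $\sum_{i\le d}\sqrt{n_i/n}\le1+o(1)$, we get
$\lambda_n\ge\frac12-o(1)$, and (A1) holds.

Now let $n=n_d$ and $d\to\infty$. With probability $(1-1/n)^n\to e^{-1}$, all $n$ copies of
the $d$th Bernoulli variable vanish, so the last coordinate of every $V_s(d)$ equals the
same constant $c\ne0$. On this event $\Sh$ is obtained from the empirical second moment
matrix $G$ of $(Z_1,\dots,Z_{d-1},1)'$ by multiplying the last row and column by $c$. Since
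\[
\E_0\|G-I\|^2\le(d^2+d\,n_{d-1})/n_d\to0,
\]
$G$ is invertible with probability tending to one. When both events occur, $\Sh$ is
invertible and its last column is $cJ/\sqrt n$. The last coordinate of $J$ is $c\sqrt n$,
so $T_n(d)=n$, and (\ref{rule}) gives $T_n(S_n)\ge n-d\log n$. Thus $T_n(S_n)$ is not even
bounded in probability.

\section{Discussion}

The original argument splits the event $\{S_n\ge2\}$ according to the selected order. It
bounds each $T_n(k)$ through the spectral norm of a random inverse matrix and separates
that norm from $\|J_n(k)\|$. It then compares expected eigenvalues across orders and sums
the resulting bounds. The proof given here replaces all of these operations by the
positivity of $A$, which also settles the invertibility of the sample covariance matrices.
The only estimate added is the variance of $\Sh$, and the second example shows that some
information beyond the second moments of the $Z_i$ has to be used.

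The model (\ref{model}) served only to produce i.i.d.\ centered vectors whose coordinates
are nested as $k$ increases. Theorem \ref{main} and Proposition \ref{white} therefore hold
for any smooth test built in this way from components with finite fourth moments.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt}

\item Ghattas, B., Pommeret, D., Reboul, L., Yao, A.F., 2011. Data driven smooth test for
paired populations. Journal of Statistical Planning and Inference 141, 262--275.

\item Hjort, N.L., McKeague, I.W., Van Keilegom, I., 2009. Extending the scope of empirical
likelihood. The Annals of Statistics 37, 1079--1111.

\item Horn, R.A., Johnson, C.R., 2013. Matrix Analysis, second edition. Cambridge
University Press.

\item Huang, S., Song, X., 2026. Detecting copula structural changes: a smooth testing
approach. arXiv:2610.09351.

\item Janic-Wr\'oblewska, A., Ledwina, T., 2000. Data driven rank test for two-sample
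problem. Scandinavian Journal of Statistics 27, 281--297.

\item Langovoy, M., 2007. Data-driven goodness-of-fit tests. arXiv:0708.0169.

\item Ledwina, T., 1994. Data-driven version of Neyman's smooth test of fit. Journal of the
American Statistical Association 89, 1000--1005.

\item Newey, W.K., 1997. Convergence rates and asymptotic normality for series estimators.
Journal of Econometrics 79, 147--168.

\item Neyman, J., 1937. Smooth test for goodness of fit. Skandinavisk Aktuarietidskrift 20,
149--199.

\item Ngounou Bakam, Y.I., Pommeret, D., 2021. Smooth test for equality of copulas.
arXiv:2112.05623.

\item Pommeret, D., 2009. Testing distribution in deconvolution problems. arXiv:0901.4186.

\item Pommeret, D., 2011. Comparing two contaminated samples. arXiv:1105.1536.

\item Pommeret, D., 2013. A two-sample test when data are contaminated. Statistical Methods
\& Applications, doi:10.1007/s10260-013-0235-6.

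\item Schwarz, G., 1978. Estimating the dimension of a model. The Annals of Statistics 6,
461--464.

\end{list}

\end{document}
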